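# ASK THE INFORMATIVE QUESTION, LEARN THE WRONG USER: HOW DUAL CAN FAIL ON NEARLY UNIFORM PROMPT STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A personalized LLM can ask which of two responses a user prefers, or whether one response is acceptable. The DUAL policy asks the question with the larger information gain and updates a Gaussian belief recursively. It is known to converge for a correctly specified logistic user when candidate features are independent and uniform and true logits have magnitude at most $\operatorname{arcosh}(3)\approx1.763$. We determine how far this bound can be raised on nearly uniform streams. In these streams, prompts are i.i.d., the two responses are i.i.d. given the prompt, and all but an $\varepsilon$ fraction of prompts give uniform features. Over all dimensions, the exact limit is $B_\star\approx3.395$. The existing proof extends to $B_\star$, and our main result is the matching counterexample. For every larger bound, we construct a high-dimensional stream on which every response is acceptable, yet with positive probability DUAL abstains at long-run rate at least $1-2\varepsilon$. Its threshold estimate can be held within $\varepsilon$ of any prescribed value, while its precision grows linearly and a joint fit to the same answers converges to the truth. The exactly uniform case above $B_\star$ remains open.

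## 1 INTRODUCTION

A system may wrongly believe that its user is hard to satisfy. Acceptability questions would expose the error, and the system keeps a budget for asking them. If the user model is correct and prompts arrive independently, continued feedback should eventually repair the belief.

Anonymous (2026), which we call the DUAL paper, proves such a guarantee for a policy that chooses between acceptability and pairwise questions by information gain. Its Theorem 3 requires uniform candidate features and answer probabilities between about 0.146 and 0.854. Is the restriction on the user an artifact of the proof, or can the policy itself fail?

A counterexample has little room to work. The expected update of every question moves its predicted logit toward the true one, and the stream supplies information in every direction. There is also no adversary to choose the questions. We must fix one prompt distribution in advance, and DUAL must then select a harmful sequence by itself, forever. We show that it can. All results concern a fixed, correctly specified logistic user and continuing answer quotas.

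1. **A counterexample for the unmodified policy.** For every logit bound above $B_\star\approx3.395$, there is a nearly uniform stream on which DUAL has positive probability of keeping a prescribed false threshold forever (Theorem 2). The construction turns DUAL's serving rule and information score into a switch controlled by its own estimation error.
2. **The exact limit of the convergence theorem.** Over nearly uniform streams in all dimensions, convergence is guaranteed if and only if the logit bound is at most $B_\star$ (Corollary 3). The sufficient direction is the DUAL paper's proof with one sharper scalar inequality.
3. **A separation from acceptability-only questioning.** For the user in our example, whose logit bound is $B\in(B_\star,7/2]$, periodic acceptability questions with the same update almost surely give a long-run abstention rate of at most $13(B-B_\star)$ (Proposition 4).

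The example needs a large dimension, and its two responses are independent only conditionally on the prompt. We do not quantify its failure probability from the zero-mean prior.

## 2 Related Work

**Recursive logistic estimation.** Bercu et al. (2020) and de Vilmarest & Wintenberger (2021) analyze logistic Newton and Kalman recursions on independent observations, after placing a floor on the curvature. Lee et al. (2026) obtain rates and a Bernstein–von Mises theorem for the unmodified update, using a batch warm start and local regularity conditions. The DUAL paper is the closest work. It treats the unmodified update under adaptive questioning, and beyond moderate logits it gives only a conditional statement. Our two positive results use its energy argument.

**Consistency of information-based design.** Under regularity conditions, greedy information-based design is consistent with the exact posterior (Paninski, 2005) and with full maximum-likelihood refits on a compact parameter space (Freise et al., 2021). Lewi et al. (2009) combine such design with recursive Gaussian approximations. Theorem 2 shows that DUAL's version of this combination can lose consistency, even when its data suffice for a consistent refit.

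**Known failures.** The extended Kalman filter can be biased or divergent as a parameter estimator in state-space models (Ljung, 1979). Chang & Ying (2009) give an inconsistent adaptive logistic test with unbounded item discriminations. Foong et al. (2020) observe poor exploration under approximate inference in active learning. Our example has a static parameter, bounded designs, a full covariance matrix and linear information growth in every direction.

**Borrowed tools.** Reaching a trapping region and remaining there is a standard stochastic-approximation argument (Benaïm, 1999; Borkar, 2002). We turn balls into half-spaces by the paraboloid lifting of computational geometry (Edelsbrunner & Seidel, 1986). We also use the classical fact that noncommuting stretches can compose to a rotation, as in the Thomas–Wigner rotation.

## 3 Problem Formulation

**User and questions.** The user is $\eta^\star=(v^\star,b^\star)\in\mathbb R^{d+1}$. A response with features $X\in[-1,1]^d$ is acceptable when its margin $v^{\star\top}X-b^\star$ is nonnegative. The reference action serves the better acceptable response, or abstains if neither is acceptable. An absolute question has design $z=(X,-1)$, and a pairwise question has design $z=(X^A-X^B,0)$. Given the past and $z$, the answer is one with probability $\sigma(z^\top\eta^\star)$, where $\sigma$ is the logistic function. As in the DUAL paper, the user's *logit bound* is $\max\{\|v^\star\|_1+|b^\star|,\,2\|v^\star\|_1\}$.

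**Prompt streams.** Prompts are i.i.d. Each prompt determines a distribution on $[-1,1]^d$, from which $X^A$ and $X^B$ are drawn independently. A stream is *$\varepsilon$-uniform* if this distribution is uniform with probability at least $1-\varepsilon$.

**The DUAL policy.** After $n$ answers the belief is $\mathcal N(\mu_n,\Lambda_n^{-1})$, with $\mu_n=(\hat v_n,\hat b_n)$, $\mu_0=0$ and $\Lambda_0=\lambda I$. DUAL takes the most probable reference action under this belief. Its absolute question targets the served response or, after abstention, the response with the larger predicted margin.

Of the two questions, DUAL selects the one with the larger score $\frac12\log(1+\sigma'(z^\top\mu)\,z^\top\Lambda^{-1}z)$. It collects exactly $Q$ answers per block of $L$ interactions. While allowance remains, it asks when the score reaches $\tau_G>0$ or when the quota forces a question. With predicted logit $m_n=z_n^\top\mu_{n-1}$ and answer $r_n$, the update is

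$$\Lambda_n=\Lambda_{n-1}+\sigma'(m_n)z_nz_n^\top,\qquad \mu_n=\mu_{n-1}+\Lambda_n^{-1}z_n(r_n-\sigma(m_n)).\tag{1}$$

The *joint fit* $\widehat\eta_n$ is the exact posterior mode for the same answers.

**Error increments.** Put $\mathbf e_n=\mu_n-\eta^\star$. For a predicted logit $m$ and a true logit $u$, define

$$\beta(m,u)=\frac{\sigma(m)-\sigma(u)}{\sigma'(m)(m-u)},\qquad D=(2\beta-1)\sigma'(m)(m-u)^2,\qquad \psi=(1-\beta)\sigma'(m)(m-u),\tag{2}$$

with $\beta(u,u)=1$. Note that $|\psi|\le\min\{|m-u|,(m-u)^2\}$. The term $D$ is the restoring drift of the energy $\mathbf e_n^\top\Lambda_n\mathbf e_n$. By (1), the pair $(\Lambda_n,\Lambda_n\mathbf e_n)$ has an increment $Y_n$ satisfying

$$\mathbb E[Y_n\mid\text{past},z_n]=\big(\sigma'(m_n)z_nz_n^\top,\ \psi(m_n,z_n^\top\eta^\star)z_n\big).\tag{3}$$

**The critical logit.** Let $a_\star\approx2.576$ be the positive solution of $a=3\tanh(a/2)$, and set

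$$m_\star=\log\frac{a_\star+1}{a_\star-1}\approx0.819,\qquad B_\star=a_\star+m_\star\approx3.395.\tag{4}$$

## 4 A Prompt Stream That Steers DUAL

### 4.1 Three kinds of prompt

Fix $B\in(B_\star,7/2]$ and a target threshold $b^\dagger$. Our user is

$$v^\star=(\tfrac12,0,\ldots,0),\qquad b^\star=\tfrac12-B.\tag{5}$$

The logit bound is $B$, and all margins lie in $[B-1,B]$. Every abstention is therefore a mistake.

Take $d=1+qN$, with the last $qN$ coordinates split into $q$ blocks of size $N$. Let $\mathbf j$ be the first coordinate vector. For $\zeta\in\mathbb R^q$, let $H\zeta$ have first entry zero and entries $N^{-1/4}\zeta_i$ throughout block $i$. We call $\xi=H^\top(\hat v-v^\star)\in\mathbb R^q$ the *core error*. One of its coordinates is named $w$. Let $\zeta^\circ$ equal $b^\dagger-b^\star$ in that coordinate and zero elsewhere, and put

$$X^\circ=(1-B+B_\star)\mathbf j+H\zeta^\circ,\qquad u_0=(B+B_\star)/2.$$

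The true margin at $X^\circ$ is $u_0$. A *tag* is a uniform vector on $\{0\}\times[-1,1]^{qN}$, and it has no effect on true utility. Below, each response draws its own tag $U$, uniform scalar $J\in[-1,1]$ and fair bit $\iota\in\{0,1\}$, all independently.

1. A **uniform prompt** has probability $1-\varepsilon$ and gives uniform features.
2. An **anchor prompt** has probability $\varepsilon-\alpha$ and gives $X=X^\circ+\alpha J\mathbf j$.
3. A **switch prompt** has probability $\alpha$. It carries a shared tag $U_0$ and an independent draw $(\ell,\zeta)$ from a compactly supported law $\Pi$. The *gate* $\ell(\xi)=\ell_1^\top\xi+\ell_0$ is an affine function, and the *payload* $\zeta$ lies in $\mathbb R^q$. Each response is

$$X=X^\circ+\alpha J\mathbf j+H\zeta+\iota\sqrt\alpha\,(H\ell_1+2\ell_0\mathbf j)+\frac{1+\iota}{8}(0.9\,U_0+U).\tag{6}$$

Appendix A.4 defines $q$ and $\Pi$. All features lie in the cube when $\alpha$ is small and $N$ is large.

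### 4.2 How a prompt acts as a switch

We describe the mechanism here and prove it in Appendix A.6. For large $N$, the tags dominate the projected variance $z^\top\Lambda^{-1}z$. Table 1 gives the resulting values.

| Bits of the two responses | Bit of the absolute target | Pairwise | Absolute |
|---|---|---|---|
| 0, 0 | 0 | 2 | 1.81 |
| 1, 1 | 1 | 8 | 7.24 |
| 0, 1 | 0 | 5.81 | 1.81 |
| 0, 1 | 1 | 5.81 | **7.24** |

Table 1: Projected variances on a switch prompt, in a common unit. Each entry is 64 times the sum of the design's squared tag coefficients.

Only the last row can produce an absolute question. When the bits differ, the predicted utility difference is about $\sqrt\alpha\,\ell(\xi)$, so the serving rule selects that row when $\ell(\xi)>0$. In the other rows DUAL asks the pairwise question, in which the payload cancels. Thus DUAL asks about $\zeta$ only when its own error lies in a half-space of our choice.

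## 5 Structural Analysis

We first locate where the restoring term changes sign. We then state the counterexample and its consequences.

**Proposition 1 (Sign of the restoring term).**

1. *If $|u|\le B_\star$, then $D(m,u)\ge0$ for all $m$.*
2. *If $B_\star<u\le7/2$, then $\beta(m_\star,u)<1/2<\beta(0,u)$.*
3. *If $B_\star<B\le7/2$ and $2\le u\le B$, then $D(m,u)\ge-(B-B_\star)$ for all $m$, and $D(m,u)\ge0.08$ for $m\le0.1$.*

Part 2 shows only that one proof stops working above $B_\star$. The next theorem shows that the policy fails there too.

**Theorem 2 (A false threshold held with growing precision).** *Let $B_\star<B\le7/2$, $0<\varepsilon\le1/4$ and $b^\dagger\in\mathbb R$. There are a dimension $d$ and an $\varepsilon$-uniform stream with the following properties for the user (5). True margins and utility differences are almost surely nonzero. For every $\lambda,\tau_G>0$ and $1\le Q\le L$, there is an event of positive probability on which*

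$$|\hat b_n-b^\dagger|\le\varepsilon\quad\text{and}\quad\|\hat v_n-v^\star\|_2\le\varepsilon\quad\text{for all large }n,$$

$$\liminf_n\lambda_{\min}(\Lambda_n)/n>0,\qquad\widehat\eta_n\to\eta^\star.$$

*If $b^\dagger\ge2$, the fraction of interactions with an abstention has limit inferior at least $1-2\varepsilon$ on this event. For each $\tau_G,Q,L$, a suitable Gaussian starting belief in place of $\mathcal N(0,\lambda^{-1}I)$ makes these conclusions hold with probability at least $1-\varepsilon$.*

*Proof sketch.* Questions with $\beta<1/2$ increase the energy. Passing the error through many coordinates compounds this gain, while the precision of each coordinate grows by a bounded factor. This produces a periodic error curve. The gates let DUAL's own choices supply the questions needed at each point of the curve. Uniform prompts receive almost only pairwise questions, which do not correct the threshold. Anchor prompts tie the threshold error to the coordinate $w$. A region around the curve traps the recursion and can be reached from the prior. Appendices A.3–A.6 give the complete proof.

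**Corollary 3 (Exact logit limit).** *Fix $0<\varepsilon\le1/4$, $\lambda,\tau_G>0$ and $1\le Q\le L$. DUAL satisfies $\mu_n\to\eta^\star$ almost surely, for every dimension, every $\varepsilon$-uniform stream and every user with logit bound at most $B$, if and only if $B\le B_\star$.*

**The role of the second question type.** The next result keeps the update and serving rule but removes pairwise questions.

**Proposition 4 (Acceptability-only questioning).** *Take the user (5), with $B_\star<B\le7/2$, on any prompt stream and from any nondegenerate Gaussian starting belief. Ask the absolute question at every $L$th interaction and ask nothing else. Almost surely, the abstention fraction has limit superior at most $13(B-B_\star)$.*

Choose $B=B_\star+\varepsilon/13$ and $b^\dagger=2$. On the stream of Theorem 2, acceptability-only questioning then wrongly abstains at rate at most $\varepsilon$ almost surely. DUAL does so at rate at least $1-2\varepsilon$ with positive probability.

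## 6 Conclusion

On nearly uniform streams, the logit bound in DUAL's convergence theorem can be raised from $\operatorname{arcosh}(3)$ to $B_\star$, and no further without restricting the dimension. Above that value, a correct model, independent prompts and linear information growth do not prevent a permanently false threshold. Whether failure occurs for exactly uniform features, for unconditionally independent candidates or in small dimensions remains open.

## A Proofs

The letter $C$ denotes a finite positive constant that may change between uses.

### A.1 Proof of Proposition 1

Since $D(-m,-u)=D(m,u)$, it suffices to study $m<u$. Write $D=(u-m)\Delta$, where

$$\Delta=2(\sigma(u)-\sigma(m))-(u-m)\sigma'(m),\qquad\partial_m\Delta=\sigma'(m)\big[(u-m)\tanh(m/2)-1\big].$$

Fix $m\ge0$. On $[m,\infty)$, the map $u\mapsto\Delta$ is strictly concave, starts at zero with positive slope and tends to $-\infty$. It therefore has one further zero $\bar u(m)>m$, where its slope is negative. The function $\bar u$ is smooth, and $\bar u'$ has the sign of $\partial_m\Delta$. Thus $\bar u'(0)<0$, and $\bar u$ attains its minimum at an interior point. At that point, $a=\bar u-m$ satisfies $a\tanh(m/2)=1$.

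The addition formula for $\tanh$ gives

$$\beta(m,m+a)=\frac{2}{a\coth(a/2)+a\tanh(m/2)}.$$

At the minimizer $\beta=1/2$, so $a\coth(a/2)=3$. The left side is increasing in $a$. Hence $a=a_\star$, $m=m_\star$ and $\min\bar u=B_\star$.

This proves part 1 for $m\ge0$. For $m<0$, we have $\partial_m\Delta<0$, so $\Delta(m,u)\ge\Delta(\min\{u,0\},u)\ge0$ whenever $u\le B_\star$. Part 2 follows from $u>\bar u(m_\star)$ and $\beta(0,u)=2\tanh(u/2)/u>0.53$.

For part 3, symmetry and the case $m<0$ give $D\ge0$ when $m\ge u$. When $0\le m<u$, the bound $\partial_u\Delta\ge-1/4$ gives $\Delta\ge-(B-B_\star)/4$, and $u-m<4$. When $m\le0.1$, monotonicity in $m$ and concavity in $u$ give

$$\Delta(m,u)\ge\min\{\Delta(0.1,2),\Delta(0.1,3.5)\}>0.043,$$

and $u-m\ge1.9$. ∎

### A.2 Proofs of Corollary 3 and Proposition 4

Write $u_n=z_n^\top\eta^\star$, $a_n=m_n-u_n$, $D_n=D(m_n,u_n)$, $\kappa_n=z_n^\top\Lambda_n^{-1}z_n$ and $V_n=\mathbf e_n^\top\Lambda_n\mathbf e_n$. Step 1 of Appendix C.4 in the DUAL paper establishes the following facts. Their proofs need only correctly specified answers and bounded designs chosen before each answer.

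- **(E1)** $V_n-V_{n-1}=-D_n+2a_n(r_n-\sigma(u_n))+\kappa_n(r_n-\sigma(m_n))^2$.
- **(E2)** Deterministically, $\kappa_n\le C$ and $\sum_{j\le n}\sigma'(m_j)\kappa_j=O(\log n)$.
- **(E3)** $D_n\ge|a_n|/C$ whenever $|a_n|\ge C$.
- **(E4)** If $D_n\ge0$ for all $n$, then $V_n=O(\log^{3/2}n)$ almost surely.

**Corollary 3.** The convergence proof in that appendix uses the value $\operatorname{arcosh}(3)$ only to obtain $D_n\ge0$. Proposition 1 supplies this up to $B_\star$. The proof uses uniformity only in Step 2, to show that the available absolute design has conditional second moment at least $I/864$ under any target rule. On an $\varepsilon$-uniform stream this bound becomes $(1-\varepsilon)I/864$, which changes only constants. For necessity, apply Theorem 2 with logit bound $\min\{B,7/2\}$ and $b^\dagger=2$. ∎

**Proposition 4.** Let $\mathcal M_n=\sum_{j\le n}2a_j(r_j-\sigma(u_j))$. We first show that $\mathcal M_n=o(n)$ almost surely.

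Since $D_j\ge-1$, the process $V_j+C(n-j)$, for $j\le n$, is a nonnegative supermartingale. Hence $\Pr(\max_{j\le n}V_j>n^{3/2})=O(n^{-1/2})$. Taking expectations in (E1) and using (E3) gives $\mathbb E\sum_{j\le n}|a_j|=O(n)$. Until $V$ exceeds $n^{3/2}$, we have $|a_j|=O(n^{3/4})$, so the martingale stopped at that time has variance $O(n^{7/4})$. Doob's inequality at level $n^{0.9}$ and Borel–Cantelli along powers of two prove the claim.

Next,

$$D_j-\kappa_j\ge\min\{D_j,1\}-C\sigma'(m_j)\kappa_j.$$

For large $|a_j|$ this follows from (E3), and otherwise $\sigma'(m_j)$ is bounded below. Summing (E1) and using $V_n\ge0$ gives $\sum_{j\le n}\min\{D_j,1\}\le o(n)$. By Proposition 1, answers with $m_j\le0.1$ have upper density at most $(B-B_\star)/0.08$.

If the policy abstains at answer $j$, the target's margin is negative with belief probability at least $1/3$. Then $m_j\le(z_j^\top\Lambda_{j-1}^{-1}z_j)^{1/2}\le C$. If also $m_j>0.1$, then $\sigma'(m_j)\kappa_j\ge1/C$, which by (E2) happens only $O(\log n)$ times. This proves the bound at asked interactions. The $L$ interactions of a period share one belief and one pair law, so Azuma's inequality extends the bound to all interactions. ∎

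### A.3 A periodic error curve

**Lemma 5.** *For every $\beta_0\in(0,1/2)$, there are an integer $k$, a period $T>0$ and smooth $T$-periodic functions $\bar\phi(s)\in\mathbb R^k\setminus\{0\}$, $\bar R(s)\succ0$ and $\bar\beta(s)\in[\beta_0,1/2]$ such that*

$$\bar M:=\bar R+\bar R'\succ0,\qquad\bar R\bar\phi'=-\bar\beta\bar M\bar\phi.$$

*Proof.* Consider the system $\dot\Lambda=G$, $\Lambda\dot\phi=-\beta G\phi$, with controls $G\succeq0$ and $\beta\in[\beta_0,1/2]$. Its energy $V=\phi^\top\Lambda\phi$ satisfies $\dot V=(1-2\beta)\phi^\top G\phi$. Moving $\Lambda$ along the segment from $A_1$ to $A_2\succeq A_1$, at constant $\beta$, multiplies $\phi$ by $(A_1^{-1}A_2)^{-\beta}$.

**1. Turn the error without losing energy.** In two dimensions, take $\beta=1/2$ and follow the segments through $I\preceq A_1\preceq A_2\preceq tI$. This multiplies $\phi$ by $t^{-1/2}O$, where

$$O=A_2^{1/2}(A_1^{-1}A_2)^{-1/2}A_1^{-1/2}.$$

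Energy is conserved and $\det O>0$, so $O$ is a rotation. If $O=I$, squaring $(A_1^{-1}A_2)^{-1/2}=A_2^{-1/2}A_1^{1/2}$ shows that $A_1$ and $A_2$ commute.

Choose a noncommuting pair and shrink both matrices linearly to $I$. The rotation angle varies continuously from a nonzero value to zero, so it equals $\pm\pi/(2j)$ somewhere, for some positive integer $j$. Repeating that path $j$ times gives a quarter turn and multiplies $\Lambda$ by a constant $K_1$.

The system is invariant under linear changes of coordinates. From any diagonal $\Lambda$, we can therefore move an error from one axis to another. The move preserves $V$ and multiplies the two diagonal entries involved by $K_1$.

**2. Compound the gain.** Suppose $\Lambda$ is diagonal and $\phi$ lies on axis $j$. Multiplying $\Lambda_{jj}$ by $K_2=2^{1/(1-2\beta_0)}$, with $\beta=\beta_0$, doubles $V$.

Start from $\Lambda=I_k$ and a unit error on axis 1. Double the energy, turn to axis 2, double again, and continue through axis $k$. Each diagonal entry takes part in one doubling and at most two turns. For large $k$, the final state satisfies

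$$V=2^k>K_1^2K_2\ge\lambda_{\max}(\Lambda).$$

**3. Close the curve.** The strict inequality $V>\lambda_{\max}(\Lambda)$ survives bounded perturbations of the controls that are small in $L^1$. We may thus take the controls smooth, with $G\succ0$, and equal to $(I,1/2)$ near both ends. Append a stretch of the same kind with $\beta=1/2$ and $\int G=VI-\Lambda\succ0$. It ends at $\Lambda=VI$ and $|\phi|=1$.

Choose an orthogonal involution taking the initial error to the final one. Repeat the whole path, conjugated by this involution and with $\Lambda$ scaled by $V$. The error returns to its initial value, with $\Lambda=V^2I$.

Finally, use the time $s=\log(\operatorname{tr}\Lambda/k)$ and put $\bar R=e^{-s}\Lambda$. Then $\bar R+\bar R'=kG/\operatorname{tr}G$, which equals $I$ near each junction. The functions extend smoothly with period $T=2\log V$. ∎

### A.4 Payloads and gates

Put $(m_1,m_2)=(m_\star,0)$ and $\beta_j=\beta(m_j,u_0)$. Proposition 1 gives $\beta_1<1/2<\beta_2$. Apply Lemma 5 with some $\beta_0\in(\beta_1,1/2)$, and set $q=k+4$ and $\omega=2\pi/T$. Write core vectors as

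$$\xi=(x,y),\qquad x=(\phi,c,w)\in\mathbb R^k\times\mathbb C\times\mathbb R,\qquad y\in\mathbb R,$$

identifying $\mathbb C$ with $\mathbb R^2$. The coordinate $c$ records the phase $s(x)=\arg(c)/\omega$ modulo $T$. The coordinate $y$ will track $|x|^2$, with gap $g=|x|^2-y$.

For a constant $K$ chosen below, define the reference curve

$$x^*(s)=(\bar\phi,e^{i\omega s},1),\qquad R^*(s)=\operatorname{diag}(K\bar R,I_4),\qquad W^*(s)=(K\bar R\bar\phi,e^{i\omega s},1).$$

Let $\Gamma=2+2\max_s(|x^*|^2+2|x^{*\top}x^{*\prime}|)$. Our two target increments are the matrix–vector pairs

$$F^\pm(s)=\big(R^*+R^{*\prime},\ (W^*+W^{*\prime},\ \pm\Gamma)\big).$$

They differ only in whether they raise or lower $y$. By (3), a payload $\zeta$ asked at true logit $u_0$ contributes

$$\Psi(\zeta,\xi)=\big(\sigma'(m)\zeta\zeta^\top,\ \psi(m,u_0)\zeta\big),\qquad m=u_0+\zeta^\top\xi.$$

**Lemma 6.** *For large $K$, the curve $x^*$ has a compact neighborhood $\mathcal T$, on which $c\ne0$, with the following property. For $\hat x\in\mathcal T$ and $\hat\xi=(\hat x,|\hat x|^2)$, there are positive measures $\mathsf m^\pm_{\hat x}$ satisfying*

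$$\int\Psi(\zeta,\hat\xi)\,\mathsf m^\pm_{\hat x}(d\zeta)=F^\pm(s(\hat x)).$$

*They have a fixed finite number of atoms, with masses and locations continuous in $\hat x$. Every atom satisfies $u_0+\zeta^\top\hat\xi\in\{0,m_\star\}$.*

*Proof.* Given $\xi$ and a pair $(M,f)$ with $M\succ0$, define $p_1,p_2$ by

$$p_1+p_2=M\xi,\qquad(1-\beta_1)p_1+(1-\beta_2)p_2=f.$$

We first realize $(M,f)$ under the condition $p_1^\top M^{-1}p_2>0$. This condition gives $t_j:=p_j^\top\xi>p_j^\top M^{-1}p_j>0$. Hence $M_1=p_1p_1^\top/t_1$ and $M_2=M-M_1$ are positive semidefinite, with $M_j\xi=p_j$. The matrix $C_j=M_j-p_jp_j^\top/t_j$ is positive semidefinite by Cauchy–Schwarz, and $C_j\xi=0$.

For a uniform sign vector $\chi$, take the law of

$$\zeta=(m_j-u_0)\big(p_j/t_j+(C_j/t_j)^{1/2}\chi\big)$$

and give it total mass $t_j/(\sigma'(m_j)(m_j-u_0)^2)$. Every atom has $u_0+\zeta^\top\xi=m_j$, and the integral of $\Psi$ is $(M_j,(1-\beta_j)p_j)$. Summing over $j=1,2$ gives $(M,f)$.

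It remains to check the condition for $F^\pm(s)$ at $\xi=(x^*,|x^*|^2)$. The matrix is block diagonal, so $p_1^\top M^{-1}p_2$ is a sum over blocks. In the $\phi$ block, $M=K\bar M$ and $f=(1-\bar\beta)K\bar M\bar\phi$. Since $\beta_1<\bar\beta<\beta_2$, both $p_j$ are positive multiples of $K\bar M\bar\phi$ there, and this block contributes at least $K/C$. The other blocks contribute a bounded amount independent of $K$. The condition therefore holds on the curve for large $K$, and on a neighborhood by continuity. ∎

Fix $K$ and $\mathcal T$. For a small $\delta>0$, put $\varrho=\delta^8$ and define the gates

$$\ell^-_{\hat x}(\xi)=2\hat x^\top x-|\hat x|^2-y=g-|x-\hat x|^2,\qquad\ell^+_{\hat x}=\ell^-_{\hat x}-3\varrho.$$

For $\hat x\in\mathcal T$, give $(\ell^-_{\hat x},\zeta)$ the weight $d\hat x\,\mathsf m^-_{\hat x}(d\zeta)$, and give $(\ell^+_{\hat x},\zeta)$ the weight $3^q\,d\hat x\,\mathsf m^+_{\hat x}(d\zeta)$. The law $\Pi$ is the normalization of this measure. A gate is *open* when $\ell(\xi)>0$, and we set

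$$\mathcal F(\xi)=\mathbb E_\Pi\big[\mathbf 1\{\ell(\xi)>0\}\Psi(\zeta,\xi)\big].$$

For any matrix–vector pair, the subscript $ww$ denotes the $(w,w)$ entry of its matrix.

### A.5 A trapping region for the core

Consider pairs $Z=(R,W)$ with $R\succ0$ whose error $\xi(Z)=R^{-1}W$ has $c\ne0$. Let $s$ and $g$ be the phase and gap of $\xi(Z)$. Let $R_c$ denote the two rows of $R$ indexed by $c$, and note that $R_c^*$ is constant. Put $\mathcal E=(R-R^*(s),\,W_x-W^*(s))$. With Euclidean and Frobenius norms, define the smooth functions

$$\Phi_1=\frac{\|R_c-R_c^*\|^2}{\delta^6},\quad\Phi_2=\frac{(|c|-1)^2}{\delta^4},\quad\Phi_3=\frac{\|\mathcal E\|^2}{\delta^2},\quad\Phi_4=\frac{(g-4\varrho)^2}{9\varrho^2},\quad\Phi_5=\frac{W_y^2}{16\Gamma^2}.$$

Let $\mathcal K$ be the set on which all five are at most one. Implied constants in this subsection do not depend on $\delta$.

**Lemma 7.** *For small $\delta$, the set $\mathcal K$ is compact and $\inf_{Z\in\mathcal K}\mathcal F_{ww}(\xi(Z))>0$. For $Z\in\mathcal K$ and $\xi=\xi(Z)$:*

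1. *We have $x=x^*(s)+O(\delta)$, and every payload with an open gate satisfies $|u_0+\zeta^\top\xi|\le0.84$.*
2. *If $\|F-\mathcal F(\xi)/\mathcal F_{ww}(\xi)\|\le\delta^4$ and $\Phi_j(Z)\ge1/4$, the derivative of $\Phi_j$ in direction $F-Z$ is nonpositive.*

*Proof.* The bounds on $\Phi_3$ and $\Phi_5$, with the block structure of $R^*$, give $x=x^*(s)+O(\delta)$. Thus $\mathcal K$ is bounded and stays away from singular $R$ and from $c=0$, which makes it compact.

The bound on $\Phi_4$ gives $\varrho\le g\le7\varrho$. The centers $\hat x$ of the open minus and plus gates form balls about $x$, with squared radii $g$ and $(g-3\varrho)_+$. These balls lie in $\mathcal T$, and $\hat\xi=\xi+O(\delta^4)$ throughout them. Since $m_\star<0.83$, part 1 follows.

Lemma 6 and $F^\pm_{ww}=1$ now give the lower bound on $\mathcal F_{ww}$. They also show that any $F$ in part 2 satisfies

$$F=(1-\vartheta)F^-(s)+\vartheta F^+(s)+O(\delta^4),$$

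where $\vartheta$ is the plus ball's share of the weighted volume. We have $\vartheta=0$ when $g\le3\varrho$. We have $\vartheta\ge3/4$ when $g\ge5\varrho$, because $3^q(2/5)^{(q-1)/2}\ge3$.

Write $F=(M,f)$, and use a dot for the derivative in direction $F-Z$. Then

$$\dot R_c=-(R_c-R_c^*)+O(\delta^4),\qquad\dot W_y=(2\vartheta-1)\Gamma-W_y+O(\delta^4).$$

This proves part 2 for $\Phi_1$ and $\Phi_5$.

Differentiating $R\xi=W$ gives $R\dot\xi=f-M\xi$, so $\dot\xi$ is bounded. The $c$ rows of this equation give $\dot c=(1+i\omega)c/|c|-c+O(\delta^3)$. Consequently,

$$\tfrac{d}{dt}|c|=1-|c|+O(\delta^3),\qquad\dot s=1+O(\delta^2),$$

$$\dot{\mathcal E}=-\mathcal E+(1-\dot s)(R^{*\prime},W^{*\prime})+O(\delta^4)=-\mathcal E+O(\delta^2).$$

This proves part 2 for $\Phi_2$ and $\Phi_3$.

The same equation gives $\dot x=x^{*\prime}+O(\delta)$ and $\dot y=(2\vartheta-1)\Gamma-|x^*|^2+O(\delta)$. Hence

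$$\dot g=2x^{*\top}x^{*\prime}+|x^*|^2-(2\vartheta-1)\Gamma+O(\delta).$$

By the choice of $\Gamma$, this is positive when $g\le3\varrho$ and negative when $g\ge5\varrho$. This proves part 2 for $\Phi_4$. ∎

### A.6 Proof of Theorem 2

**Order of parameters.** Fix $\delta$ so that Lemma 7 holds and $|b^\dagger-b^\star|\,|w-1|\le\varepsilon/2$ on $\mathcal K$. From now on, constants may depend on everything already fixed, but not on $\alpha$, $N$ or $n$. We choose $\alpha$ small, then $N$ large, then $n$ large. Accordingly, a quantity is $o(1)$ if its supremum over the region $\mathcal S$ below vanishes under $\lim_{\alpha\to0}\limsup_N\limsup_n$.

**Coordinates.** Let $H^+=N^{-1/2}H^\top$. Then $H^+H=I$, and $P=I-HH^+$ is an orthogonal projection. Replace the error $\mathbf e=(\mathbf e_v,e_b)$ by

$$\xi=H^\top\mathbf e_v,\qquad\nu=(P\mathbf e_v,\ X^{\circ\top}\mathbf e_v-e_b)\in\operatorname{range}(P)\times\mathbb R.$$

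The absolute design at $X$ becomes $(H^+(X-X^\circ);\,P(X-X^\circ),1)$. A pairwise design is the difference of two such vectors. The update and scores keep their form under this linear change.

In these coordinates, put $S_n=(\Lambda_n,\Lambda_n\mathbf e_n)/n$, so that

$$S_{n+1}=S_n+\frac{Y_{n+1}-S_n}{n+1}.\tag{7}$$

For $S=(\mathsf R,\mathsf W)$, define the normalized core $Z(S)=(\mathsf R_{\xi\xi},\mathsf W_\xi)/\mathsf R_{ww}$. For a large constant $C_1$, let $\mathcal C$ be the closed convex set given by

$$C_1^{-1}I\preceq\mathsf R_{\nu\nu}\preceq C_1I,\qquad\alpha/C_1\le\mathsf R_{ww}\le C_1\alpha,\qquad\|\mathsf R_{\nu\xi}\|_{\rm op}\le C_1\alpha,\qquad|\mathsf W_\nu|\le C_1\alpha.$$

Put $\Phi_0(S)=\operatorname{dist}(S,\mathcal C)^2/\alpha^4$, and $\Phi_j(S)=\Phi_j(Z(S))$ for $j\ge1$. The *trap* is the compact set $\mathcal S=\{\max_{0\le j\le5}\Phi_j\le1\}$.

**1. Control the error inside the trap.** On $\mathcal S$, the eigenvalues of $\mathsf R_{\xi\xi}$ have order $\alpha$. Eliminating $\nu$ from $\mathsf R(\xi,\nu)=\mathsf W$ changes $\mathsf R_{\xi\xi}$ and $\mathsf W_\xi$ by $O(\alpha^2)$. Also, $|\mathbf e_v|^2=|P\mathbf e_v|^2+N^{-1/2}|\xi|^2$. For $N\ge\alpha^{-4}$, we obtain

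$$\xi=\xi(Z(S))+O(\alpha),\qquad|\nu|+|\mathbf e_v|=O(\alpha),\qquad(\alpha/C)I\preceq\mathsf R\preceq CI.\tag{8}$$

**2. Control the tags.** A tag $U$ contributes $\tilde U=(H^+U;PU,0)$ to a design. Condition on all the other randomness in a pair. Each of its three possible designs is then $z=z_0+\sum_i\gamma_i\tilde U_i$, with at most three independent tags and with bounded $z_0$ and $\gamma_i$. We need three facts.

First, Hoeffding's inequality and (8) give

$$\Pr(|U^\top\hat v|>\alpha^{3/4})\le2e^{-1/(C\sqrt\alpha)}=o(\alpha^2).$$

Second, $\mathsf v:=\mathbb E[\tilde U^\top\mathsf R^{-1}\tilde U]\ge N/C$. Each $\tilde U_i^\top\mathsf R^{-1}\tilde U_j$ is a quadratic form in independent bounded centered variables, with a matrix of operator norm $O(1/\alpha)$. Its variance is therefore $O(N/\alpha^2)$. Since $z_0^\top\mathsf R^{-1}z_0=O(1/\alpha)$, Chebyshev's inequality and the triangle inequality give

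$$z^\top\mathsf R^{-1}z/\mathsf v\longrightarrow\sum_i\gamma_i^2\tag{9}$$

in probability as $N\to\infty$, uniformly on $\mathcal S$.

Third, every unit linear functional of $z$ has bounded fourth moment, and $H^+U$ has $L^4$ norm $O(N^{-1/4})$. By Cauchy–Schwarz and $|\psi|\le|m-u|$, an event of probability $p$ contributes $O(\sqrt p)$ to the mean of (3). Here matrices are measured in operator norm.

**3. Compute DUAL's mean increment.** Let $\bar Y$ be the mean increment when a question is forced on a fresh pair at a state in $\mathcal S$. DUAL compares the values $4\sigma'(m)z^\top\mathsf R^{-1}z$, and $1-m^2/4\le4\sigma'(m)\le1$.

*Uniform prompts.* Outside an event of probability $o(\alpha^2)$, the predicted pairwise logit has magnitude at most 1.05, and (9) holds to any fixed accuracy. The pairwise value then exceeds $1.4\mathsf v$, while the absolute value is below $1.1\mathsf v$. DUAL therefore asks the pairwise question, and the exceptional event contributes $o(\alpha)$.

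In $L^4$, the pairwise design has core part $O(N^{-1/4})$ and logit error $O(\alpha)$. Since $|\psi|\le(m-u)^2$, uniform prompts contribute $o(\alpha)$ to every block except $\mathsf R_{\nu\nu}$. Their contribution to that block is bounded, and is at least $I/C$ on $\operatorname{range}(P)$.

*Anchor prompts.* By (8), the pairwise value is $O(\alpha)$ and the absolute value is at least $1/C$. DUAL asks the absolute question, whose design is $(0;\alpha J\mathbf j,1)$. These prompts add $\varepsilon\sigma'(u_0)+o(1)$ to the last diagonal entry of $\mathsf R_{\nu\nu}$, and $o(1)$ to the rest of that block. They add $O(\alpha^2)$ to $\mathsf W_\nu$ and nothing to the other blocks.

*Switch prompts.* Write $\bar\xi=\xi(Z(S))$. The following statements hold outside an event of conditional probability $o(1)$. The predicted pairwise logit is $o(1)$. Each absolute design has core part $\zeta+o(1)$, true logit $u_0+o(1)$ and predicted logit $u_0+\zeta^\top\bar\xi+o(1)$. Projected variances are given by Table 1, in units of $\mathsf v/64$, up to $o(1)$. When the bits agree, the table shows that DUAL asks the pairwise question.

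When the bits differ, the response with bit one has predicted advantage $\sqrt\alpha\,(\ell(\bar\xi)+o(1))$. Gate centers have bounded density, and $|\ell(\bar\xi)|\le t$ confines them to a spherical shell. Thus $\Pi(|\ell(\bar\xi)|\le t)\to0$ uniformly as $t\to0$. Belief standard deviations vanish as $n\to\infty$. We may therefore assume that the advantage has the sign of $\ell(\bar\xi)$ and exceeds one standard deviation in magnitude.

The response predicted to be worse then has action probability below $0.16<1/3$, so it is not served. Whether DUAL serves or abstains, its absolute target is the other response. A closed gate gives the third row of Table 1 and a pairwise question. An open gate gives the fourth row, and Lemma 7 gives $|m|\le0.85$. Because

$$(1-0.85^2/4)\cdot7.24>5.93>5.81,$$

DUAL then asks the absolute question.

The bits differ with probability one half, and pairwise designs have core part $o(1)$. Combining the three kinds of prompt gives

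$$\text{core blocks of }\bar Y=\alpha\big(\tfrac12\mathcal F(\bar\xi)+o(1)\big).\tag{10}$$

Switch prompts contribute at most $\alpha(C+o(1))$ to each remaining block. The leading constants in these bounds on $\bar Y$ do not depend on $C_1$, which affects only the vanishing terms. We can therefore fix $C_1$ in advance so that $\bar Y\in\mathcal C$.

Convexity of $\mathcal C$ now gives $\langle\nabla\Phi_0,\bar Y-S\rangle\le0$. The derivative of $Z(S)$ in direction $\bar Y-S$ is $(\bar Y_{ww}/\mathsf R_{ww})(Z(\bar Y)-Z(S))$. By (10), Lemma 7 applies with $F=Z(\bar Y)$. Hence, for small $\alpha$, large $N$ and all large $n$,

$$S\in\mathcal S,\quad\Phi_j(S)\ge\tfrac14\quad\Longrightarrow\quad\langle\nabla\Phi_j(S),\bar Y-S\rangle\le0\qquad(0\le j\le5).\tag{11}$$

**4. Construct a point well inside the trap.** Put $\xi^\circ=(x^*(0),|x^*(0)|^2-4\varrho)$. Let $\eta^\circ$ be the parameter whose error is $(\xi,\nu)=(\xi^\circ,0)$. Define an auxiliary law on finitely many absolute designs.

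- With probability $1-\alpha$, take $X=H\zeta^\circ+P\chi/4$, where $\chi$ is a uniform sign vector in $\mathbb R^d$.
- With probability $\alpha$, take $X=H(\zeta^\circ+\zeta_j)$, where the $\zeta_j$ are the columns of a small fixed multiple of $R^*(0)^{1/2}$. Choose $j$ with probability proportional to $1/\sigma'(z^\top\eta^\circ)$.

These points lie in the open cube for large $N$. Their logits under $\eta^\circ$ are $B-\frac12\pm\frac18$ and $B-\frac12+\zeta_j^\top\xi^\circ$. All lie in $[0,B_\star]$ when the multiple is small.

Let $\mathsf R^\circ=\mathbb E[\sigma'(z^\top\eta^\circ)zz^\top]$ and $S^\circ=(\mathsf R^\circ,\mathsf R^\circ(\xi^\circ,0))$. Designs of the first kind are $(0;P\chi/4-X_1^\circ\mathbf j,1)$. Their second moment in the $\nu$ coordinates lies between two absolute positive multiples of $I$. Designs of the second kind are bounded, and they make $\mathsf R^\circ_{\xi\xi}$ a fixed multiple of $\alpha R^*(0)$. Thus $S^\circ\in\mathcal C$ if $C_1$ was chosen large enough. Moreover $Z(S^\circ)=(R^*(0),R^*(0)\xi^\circ)$, so every $\Phi_j(S^\circ)$ is below $1/4$.

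Now fix $\alpha$ and $N$ so that (11) and this step hold, and so that the $O(\alpha)$ terms in Step 7 are at most $\varepsilon/2$. This fixes the stream, without reference to $\lambda,\tau_G,Q$ or $L$. Constants in Steps 5 and 6 may depend on all these choices.

**5. Remain in the trap.** Suppose all $\Phi_j(S_{n_0})\le1/4$, with $n_0$ large. While $S_n\in\mathcal S$, every possible score is $O(1/n)$ and hence below $\tau_G$. The quota then determines the next question time before its pair is drawn. The conditional mean of $Y_{n+1}$ is therefore $\bar Y$.

Each $\Phi_j$ has a Lipschitz gradient near $\mathcal S$, and the steps in (7) are $O(1/n)$. Until exit, an increment of $\Phi_j$ is the inner product in (11) divided by $n+1$, plus a martingale difference of size $O(1/n)$, plus $O(1/n^2)$. By Doob's inequality, all six stopped martingales stay within $1/8$ of zero with probability $1-O(1/n_0)$.

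On this event, suppose the process exits with $\Phi_j>1$. Consider the last earlier time at which $\Phi_j\le1/4$. All later drift terms are nonpositive, so $\Phi_j\le1/2+O(1/n_0)$ at exit. This is a contradiction. The process thus remains in $\mathcal S$ forever with probability $1-O(1/n_0)$.

Starting from mean $\eta^\circ$ and precision $n_0\mathsf R^\circ$, and counting answers from $n_0$, makes this probability at least $1-\varepsilon$ for large $n_0$. This is the alternative starting belief in the theorem.

**6. Reach the trap from the zero-mean prior.** Run (1) from $(0,\lambda I)$ on i.i.d. designs from Step 4, with answers generated by $\eta^\circ$. We follow the DUAL paper's consistency argument. Proposition 1 and (E4) give $\|\mu_n-\eta^\circ\|^2_{\Lambda_n}=O(\log^{3/2}n)$ almost surely. Hence $|\mu_n|=O(\log^{3/4}n)$, and eventually all of the first $n$ curvatures exceed $n^{-1/2}$. The designs span, so $\lambda_{\min}(\Lambda_n)\ge\sqrt n/C$ eventually. It follows that $\mu_n\to\eta^\circ$, and then that $S_n\to S^\circ$.

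There are therefore arbitrarily long finite lists $(X_1,r_1),\ldots,(X_{n_0},r_{n_0})$ of absolute questions and answers after which all $\Phi_j<1/4$. These inequalities persist under small changes of the $X_j$.

In the real process, suppose that both responses lie close to $X_j$ at every interaction after answer $j-1$, up to and including answer $j$. At the pair $(X_j,X_j)$, the pairwise score is zero and the absolute score is positive. By continuity, DUAL's $j$th question is absolute and close to $X_j$. The list takes at most $L\lceil n_0/Q\rceil$ interactions. Uniform prompts give each required pair event positive probability, and each required answer has probability at least $\sigma(-B)$. With Step 5, this shows that the process has positive probability of staying in $\mathcal S$ from some time onward.

**7. Read off the conclusions.** On that event, (8) gives linear growth of $\lambda_{\min}(\Lambda_n)$ and

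$$|\hat v_n-v^\star|=O(\alpha),\qquad\hat b_n-b^\star=X^{\circ\top}\mathbf e_v+O(\alpha)=(b^\dagger-b^\star)w+O(\alpha).$$

The choices of $\delta$ and $\alpha$ give both error bounds in the theorem.

Since $\sum_{j\le n}z_jz_j^\top\succeq4(\Lambda_n-\Lambda_0)$, the negative log posterior has curvature of order $n$ in every direction on the unit ball about $\eta^\star$. Its gradient at $\eta^\star$ is a constant plus a martingale with bounded increments, and is $o(n)$ almost surely. Convexity gives $\widehat\eta_n\to\eta^\star$.

Now let $b^\dagger\ge2$. For uniform $X$, Chebyshev's inequality gives $\Pr(|X^\top\mathbf e_v|>1)\le\varepsilon^2/3$. With probability at least $(1-\varepsilon)(1-2\varepsilon^2/3)\ge1-2\varepsilon$, both predicted margins of a fresh pair are therefore at most $\frac12+1-\frac74=-\frac14$. Belief variances vanish, so DUAL eventually abstains on every such pair. Azuma's inequality converts this conditional probability into the stated long-run rate.

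Finally, the two first coordinates have a joint density under every kind of prompt, so true utility differences are almost surely nonzero. All true margins are at least $B-1>0$. ∎
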